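\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{remarks}[equation]{Remarks}
\newtheorem{example}[equation]{Example}

\newcommand{\AB}{A\times B}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\noindent$\bullet$\ \emph{#1.}}

\title[A corrected characterization of optimal plans]
{Optimal plans for the Monge-Kantorovich problem: a corrected
characterization with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Optimal transport, Kantorovich potentials, dual attainment}
\subjclass[2020]{49Q22, 28A35}

\begin{document}

\begin{abstract}
The main theorem of L\'eonard's preprint arXiv:math/0607604 describes
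the optimal plans of an arbitrary lower semicontinuous cost in terms of
real-valued potentials. It is false as stated, and we give
counterexamples to each of its parts. We then prove a corrected version,
which covers all almost everywhere finite costs and requires no
measurability of the potentials. The proof is self-contained. The
potentials are the pointwise upper and lower limits of a maximizing
sequence, so that cyclical monotonicity, $c$-transforms and Koml\'os'
lemma are not needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This note is concerned with the main theorem of C.~L\'eonard's preprint
\cite{Leo06}. It does two things.
\begin{itemize}
\item It shows that \emph{this theorem cannot be proved at full
strength, because it is false}. Both implications of its optimality
criterion fail, and so does each of its refinements. Several of the
counterexamples are known.
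\item It proves a corrected statement, by an argument which removes the
main technical steps of the earlier proofs.
\end{itemize}

\subsection*{The transport problem}
Throughout, $\mu$ and $\nu$ are Borel probability measures on Polish
spaces $A$ and $B$, and $c:\AB\to[0,\infty]$ is lower semicontinuous.
A \emph{plan} is an element of the set $P(\mu,\nu)$ of probability
measures on $\AB$ with marginals $\mu$ and $\nu$. We fix a plan $\pi$
with $\int c\,d\pi<\infty$. It is \emph{optimal} if
$\int c\,d\pi\le\int c\,d\gamma$ for all $\gamma\in P(\mu,\nu)$.
We write $\varphi\oplus\psi$ for the function
$(a,b)\mapsto\varphi(a)+\psi(b)$.

\begin{definition}[Potentials]
Two functions $\varphi:A\to[-\infty,\infty)$ and
$\psi:B\to[-\infty,\infty)$, measurable or not, are \emph{potentials}
of $\pi$ if
\begin{equation}\label{pot}
\left\{\begin{array}{ll}
\varphi\oplus\psi\le c&\text{on }\AB,\\
\varphi\oplus\psi=c&\text{on a Borel set $\Gamma$ with }\pi(\Gamma)=1.
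\end{array}\right.
\end{equation}
\end{definition}

For $(a,b)\in\Gamma$, the numbers $\varphi(a)$, $\psi(b)$ and $c(a,b)$
are then finite. Plans with Borel potentials are the \emph{strongly
$c$-monotone} plans of \cite{ST}.

With no further hypothesis, \cite[Theorem 1.11]{Leo06} asserts the
following.
\begin{itemize}
\item[(La)] $\pi$ is optimal if and only if it has real-valued
potentials.
\item[(Lb)] If $\pi$ is optimal, it has real-valued integrable
potentials such that $|\varphi\oplus\psi|\le c$ on $\AB$ and
$\varphi\oplus\psi=c$ on $\supp\pi\cap\{c<\infty\}$.
\end{itemize}

\subsubsection*{Known optimality criteria}
L.~Ambrosio and A.~Pratelli \cite{AP} obtained integrable potentials
for an optimal plan when $c$ is finite and
\begin{equation}\label{moment}
\mu\Big(\Big\{a;\int c(a,\cdot)\,d\nu<\infty\Big\}\Big)>0,\qquad
\nu\Big(\Big\{b;\int c(\cdot,b)\,d\mu<\infty\Big\}\Big)>0.
\end{equation}
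W.~Schachermayer and J.~Teichmann \cite{ST} proved that a plan with
Borel potentials is always optimal, and that the converse holds when
\begin{equation}\label{aefinite}
c<\infty\quad\mu\otimes\nu\text{-almost everywhere.}
\end{equation}
Their results are extended to Borel costs in \cite{BGMS,BS}. These two
papers also contain optimal plans without Borel potentials, which
already contradicts (Lb). L\'eonard's later article \cite{Leo11} lists
counterexamples and presents the search for good necessary conditions
with infinite costs as an open problem.

\subsubsection*{The corrected criterion}
We work with the following weakening of \eqref{aefinite}.
\begin{itemize}
\item[(H)] If $U\subset A$ and $V\subset B$ are Borel sets such that
$\mu(U)+\nu(V)\ge1$ and $c=\infty$ $\mu\otimes\nu$-a.e.\ on $U\times V$,
then $\mu(U)\nu(V)=0$.
\end{itemize}
This is an almost everywhere version of the \emph{strong
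$c$-compatibility} of S.~Artstein-Avidan, S.~Sadovsky and K.~Wyczesany
\cite{ASW}, who used it to obtain potentials for continuous costs.

\begin{theorem}[Characterization of optimality]\label{main}
Let $c:\AB\to[0,\infty]$ be lower semicontinuous and let
$\pi\in P(\mu,\nu)$ have finite cost.
\begin{enumerate}[(a)]
\item $\pi$ is optimal if and only if there are bounded continuous
functions $\varphi_n,\psi_n$ with $\varphi_n\oplus\psi_n\le c$ on $\AB$
and $\varphi_n\oplus\psi_n\to c$ in $L_1(\pi)$.
\item If $\pi$ has potentials $\varphi,\psi$ such that $\varphi$ lies
below a $\mu$-a.e.\ finite Borel function, then $\pi$ is optimal.
\item Under \emph{(H)}, the following are equivalent:
\begin{enumerate}[(i)]
\item $\pi$ is optimal;
\item $\pi$ has Borel potentials;
\item $\pi$ has potentials.
\end{enumerate}
\end{enumerate}
\end{theorem}

Statement (c) replaces (La). The next result gives what can be kept of
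(Lb).

\begin{theorem}[More about the potentials]\label{more}
Suppose that $\pi$ has Borel potentials.
\begin{enumerate}[(a)]
\item Under \eqref{moment}, they are integrable.
\item If $c$ is bounded, they can be chosen bounded.
\item If $c:\AB\to[0,\infty]$ is continuous, they can be chosen with
$\varphi\oplus\psi=c$ on $\supp\pi\cap\{c<\infty\}$, and at the same
time bounded if $c$ is bounded.
\end{enumerate}
\end{theorem}

\begin{remarks}\
\begin{enumerate}[a.]
\item For a bounded cost, (La) is therefore true as stated. For a
bounded continuous cost, so is (Lb) without the absolute value.
\item The examples of Section \ref{sec:ex} show that neither (H), nor
the majorant in Theorem \ref{main}-b, nor any of the three hypotheses in
Theorem \ref{more} can simply be deleted.
\item (H) allows $c$ to be infinite on most of $\AB$. It holds if $A=B$
is connected, $\mu=\nu$ has full support and $c$ is finite on a
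neighbourhood of the diagonal. Indeed, suppose that $\mu(U)\mu(V)>0$ and
$c=\infty$ a.e.\ on $U\times V$. The supports of $\mu_{|U}$ and
$\mu_{|V}$ are then disjoint nonempty closed sets. They miss a nonempty
open set, so that $\mu(U)+\mu(V)<1$.
\item Theorem \ref{main}-a is the classical Kantorovich dual equality.
Theorem \ref{main}-c is known under \eqref{aefinite}, see
\cite{ST,BGMS}, and \cite[Proposition 3.2]{BGMS} gives Borel potentials
under a connectedness assumption in the same spirit as (H). Our
contribution lies mainly in the proof.
\end{enumerate}
\end{remarks}

\subsection*{The strategy}
Two routes from optimality to potentials are known to us. The first
establishes cyclical monotonicity, builds a potential by the
Rockafellar-R\"uschendorf infimum over chains, and then proves that this
function and its $c$-transform are measurable \cite{AP,BGMS}.

The second, \cite[Proposition 2]{ST}, is shorter and is the closest to
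ours. It starts from a maximizing sequence $(\varphi_n,\psi_n)$ and
forces it to converge. A Koml\'os-type theorem makes convex combinations
of $\varphi_n\oplus\psi_n$ converge $\mu\otimes\nu$-a.e., and a closure
result for sums \cite[Lemma 1]{ST} then gives the convergence of each
summand, after a normalization.

We keep the maximizing sequence and the normalization, and drop both of
these tools. \emph{The sequence does not have to converge}: the pair
\[
\varphi=\limsup_n\varphi_n,\qquad\psi=\liminf_n\psi_n
\]
inherits both the inequality and the equality in \eqref{pot}, and it is
Borel.

Nonmeasurable potentials are handled by the same pairing of an upper
with a lower operation. We replace $\varphi$ by its least measurable
majorant and $\psi$ by its greatest measurable minorant. This avoids the
theorem that cyclical monotonicity implies optimality, whose proofs use
the chain construction \cite{ST,BGMS} or the ergodic theorem
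\cite{Bei}.

The other ingredients are borrowed, and are proved again below. The
truncation in the sufficient condition is that of \cite{ST}. Measurable
majorants are a standard tool, see \cite[Section 1.2]{VW}. So is the
Hahn-Banach approach to the dual equality, see \cite{Edw}. In Theorem
\ref{more}, the argument for (a) comes from \cite{AP}, and the upper
semicontinuous regularization in (c) is also used in \cite{Leo06}.

No result of transport theory is assumed. Besides elementary
integration, we use the Hahn-Banach and Riesz representation theorems,
and two facts about a Polish space: it is homeomorphic to a Borel subset
of the Hilbert cube, and its probability measures are inner regular with
respect to compact sets.

\subsection*{Outline of the paper}
The counterexamples are in Section \ref{sec:ex}. Theorems \ref{main} and
\ref{more} are proved in Section \ref{sec:proofs}, which can be read
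independently. The abstract results on convex minimization in
\cite{Leo06} are neither used nor discussed.

\subsection*{Notation}
$C_A$ and $C_B$ are the spaces of bounded continuous functions on $A$
and $B$. A function on $A$ or $B$ is also seen as a function on $\AB$.
When $f$ and $g$ take values in $[-\infty,\infty]$, we write $f\le c-g$
instead of $f\oplus g\le c$, and only on the set $\{c<\infty\}$. There,
this inequality is meaningful and is equivalent to $g\le c-f$.

\section{Counterexamples to the unrestricted statement}\label{sec:ex}

\subsection{The criterion (La)}

\begin{example}[An optimal plan without potentials]\label{ex1}
This follows \cite[Example 4.2]{BS}. Let
$A=B=\{1,2,\dots\}\cup\{\star\}$ be discrete, with $\star$ larger than
every integer, and let $\mu=\nu$ charge every point. Put
\[
c(a,b)=0\ \text{ if }a<b,\qquad c(a,a)=1,\qquad
c(a,b)=\infty\ \text{ if }a>b.
\]
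A plan $\gamma$ of finite cost is concentrated on $\{a\le b\}$. It
satisfies $\int(h(b)-h(a))\,d\gamma=0$ for a bounded strictly increasing
$h$, so it is the diagonal plan $\pi$. Hence $\pi$ is optimal.

Potentials of $\pi$ would be finite, with $\psi=1-\varphi$. For $a<b$,
the inequality in \eqref{pot} would then read
$\varphi(b)\ge\varphi(a)+1$. This gives $\varphi(\star)\ge\varphi(1)+n$
for all $n$, which is impossible.
\end{example}

\begin{example}[Real-valued potentials without optimality]\label{ex2}
We use the cost of \cite[Example 3.5]{AP}. Let
$A=B=\mathbb R/\mathbb Z$ with Lebesgue measure and let $\alpha$ be
irrational. Put $c(a,a)=1$, $c(a,a+\alpha)=0$ and $c=\infty$ elsewhere.
This function is lower semicontinuous. The diagonal plan $\pi$ costs $1$
and is not optimal, since the rotation by $\alpha$ costs $0$.

Using the axiom of choice, pick one point $r$ in each orbit of the
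rotation. Set $\varphi(r+n\alpha)=n$ for $n\in\mathbb Z$, and
$\psi=1-\varphi$. Then $\varphi\oplus\psi=c$ on $\{c<\infty\}$, so that
$\varphi$ and $\psi$ are real-valued potentials of $\pi$.
\end{example}

\begin{remark}
These examples locate two errors in \cite{Leo06}. Its Lemma 3.19 says
that the optimal cost, a sublinear function of the marginals, has an
algebraic subgradient $\omega$ wherever it is finite. In Example
\ref{ex1}, $\omega$ would lie below the optimal cost and agree with it
at $(\mu,\nu)$, hence at each pair of Dirac masses
$(\epsilon_a,\epsilon_a)$. Then $\omega(\epsilon_a,0)$ and
$\omega(0,\epsilon_b)$ would be potentials. Its Lemma 3.25 says that
lower semicontinuous regularization preserves \eqref{pot}. In Example
\ref{ex2}, the regularization of $\varphi$ is identically $-\infty$.
\end{remark}

\subsection{The refinements (Lb)}
These fail even for finite costs.

\begin{example}[Integrability and finiteness]
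This is a variant of \cite[Example 4.5]{BS}. Let $B=\{1,2,\dots\}$ and
$A=B\cup\{\star\}$ be discrete. Put $c(a,b)=(a-b)^2$ for $a\ne\star$,
and $c(\star,b)=0$. Let $\pi$ give mass $1/(n(n+1))$ to $(n,n+1)$ for
$n\ge1$. It has the potentials $\varphi(n)=-2n-1$,
$\varphi(\star)=-\infty$, $\psi(n)=2n$, so it is optimal by Theorem
\ref{main}-b.

Any potentials of $\pi$ satisfy $\varphi(n)+\psi(n+1)=1$ and
$\varphi(n)+\psi(n)\le0$. Hence $\psi(n)\ge\psi(2)+n-2$ for $n\ge2$,
with $\psi(2)$ finite. It follows that $\psi\notin L_1(\nu)$ and that
$\varphi(\star)\le\inf_n(-\psi(n))=-\infty$.
\end{example}

\begin{example}[Equality on the support]
Let $A=B=[0,1]$ with Lebesgue measure, and let $c=1$ except that
$c(0,1)=0$. Every plan is optimal. For the diagonal plan, equality on
the support would give
\[
2=\varphi(0)+\psi(0)+\varphi(1)+\psi(1)\le c(0,1)+c(1,0)=1.
\]
\end{example}

\begin{example}[The bound $|\varphi\oplus\psi|\le c$]
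Let $A=B=\{0,1\}$, and let $c=0$ except that $c(0,1)=1$. The uniform
measure $\pi$ on $\{(0,0),(0,1),(1,1)\}$ is optimal, because every plan
with the same marginals gives mass at least $1/3$ to $(0,1)$. Equality
at these three points forces $\varphi(1)+\psi(0)=-1$, whereas
$c(1,0)=0$.
\end{example}

\section{The proofs of Theorems \ref{main} and \ref{more}}
\label{sec:proofs}

\subsection{The dual equality}

\begin{proof}[Proof of Theorem \ref{main}-a]
Let
\[
D=\sup\Big\{\int\varphi\,d\mu+\int\psi\,d\nu;\
\varphi\in C_A,\ \psi\in C_B,\ \varphi\oplus\psi\le c\Big\}.
\]
We have to show that $\pi$ is optimal if and only if $\int c\,d\pi=D$.
Every plan costs at least $D$, and in particular $0\le D<\infty$. So it
is enough to find a plan which costs at most $D$.

Regard $A$ and $B$ as Borel subsets of the Hilbert cube $Q$. For
$u\in C(Q^2)$, put
\[
p(u)=\inf\Big\{\int\varphi\,d\mu+\int\psi\,d\nu+tD\Big\},
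\]
where the infimum is over all $\varphi\in C_A$, $\psi\in C_B$ and $t>0$
such that $u\le\varphi\oplus\psi+tc$ on $\AB$. Such a triple satisfies
$(\min u-\varphi\oplus\psi)/t\le c$, so $p(u)\ge\min u$ by the
definition of $D$. Taking constants and letting $t\to0$ gives
$p(u)\le\max u$. Thus $p$ is finite, and it is clearly sublinear.

By the Hahn-Banach theorem there is a linear form $\ell\le p$. As
$\min u\le\ell(u)\le\max u$, it is represented by a probability measure
$\gamma$ on $Q^2$. For $\varphi,\psi\in C(Q)$, the inequality
$\ell(\varphi\oplus\psi)\le\int\varphi\,d\mu+\int\psi\,d\nu$ and the
same one for $(-\varphi,-\psi)$ show that $\gamma$ has marginals $\mu$
and $\nu$. So $\gamma$ is concentrated on $\AB$ and is a plan.

Let $d$ be a metric for $Q^2$. The nonnegative Lipschitz functions
\[
u_k(z)=\inf_{z'\in\AB}\{c(z')+k\,d(z,z')\},\qquad z\in Q^2,
\]
increase to $c$ on $\AB$, by lower semicontinuity. The triple $(0,0,1)$
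gives $\int u_k\,d\gamma\le p(u_k)\le D$. By monotone convergence,
$\int c\,d\gamma\le D$.
\end{proof}

\subsection{A preliminary result}
Hypothesis (H) enters only through the next lemma. Its role is to show
that certain functions are a.e.\ finite, and it is not needed when $c$
is finite.

\begin{lemma}\label{lemH}
Assume \emph{(H)}.
\begin{enumerate}[(a)]
\item For $\pi$-almost every $(a_o,b_o)$,
\begin{equation}\label{anchor}
\mu(c(\cdot,b_o)<\infty)>0\quad\text{and}\quad
\nu(c(a_o,\cdot)<\infty)>0.
\end{equation}
\item Let $f:A\to[-\infty,\infty]$ and $g:B\to[-\infty,\infty]$ be
Borel. Suppose that on $\{c<\infty\}$ we have $f\le c-g$
$\mu\otimes\nu$-a.e.\ and $f=c-g$ $\pi$-a.e. Then $\mu(f<\infty)$ and
$\nu(g<\infty)$ belong to $\{0,1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both statements, $A$ and $B$ play symmetric roles. For (a), apply (H)
to $U=\{a;\ c(a,\cdot)=\infty\ \nu\text{-a.e.}\}$ and $V=B$. For (b),
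apply it to $U=\{f=\infty\}$ and $V=\{g>-\infty\}$: the inequality gives
$c=\infty$ a.e.\ on $U\times V$, and the equality gives
$\nu(V)=1-\mu(U)$.
\end{proof}

\subsection{Optimal plan: the necessary condition}

\begin{proof}[Proof of \emph{(i)}$\Rightarrow$\emph{(ii)} in Theorem
\ref{main}-c]
By part (a), choose $\varphi_n\in C_A$ and $\psi_n\in C_B$ with
$\varphi_n\oplus\psi_n\le c$ and
$\int(c-\varphi_n\oplus\psi_n)\,d\pi\le2^{-n}$. The series
$\sum_n(c-\varphi_n\oplus\psi_n)$ is $\pi$-integrable, so the Borel set
\[
\Gamma=\{c<\infty\}\cap\{\varphi_n\oplus\psi_n\to c\}
\]
has full $\pi$-measure. Fix $(a_o,b_o)\in\Gamma$ satisfying
\eqref{anchor}. Adding opposite constants to $\varphi_n$ and $\psi_n$,
we may assume that $\varphi_n(a_o)=0$. Then $\psi_n(b_o)\to c(a_o,b_o)$.
Define the Borel functions
\[
\varphi=\limsup_n\varphi_n,\qquad\psi=\liminf_n\psi_n.
\]
Take the upper limit in $\varphi_n\le c-\psi_n$. As the difference of
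the two sides tends to $0$ on $\Gamma$, we obtain
\begin{equation}\label{limit}
\varphi\le c-\psi\ \text{ on }\{c<\infty\},\qquad
\varphi=c-\psi\ \text{ on }\Gamma.
\end{equation}

It remains to remove the value $+\infty$. Since $\psi(b_o)$ and
$\varphi(a_o)$ are finite, \eqref{limit} gives $\varphi<\infty$ on
$\{c(\cdot,b_o)<\infty\}$ and $\psi<\infty$ on
$\{c(a_o,\cdot)<\infty\}$. By \eqref{anchor} and Lemma \ref{lemH}-b, the
sets $\{\varphi=\infty\}$ and $\{\psi=\infty\}$ are null. Redefine
$\varphi$ and $\psi$ to be $-\infty$ on these respective sets. By
\eqref{limit}, they are now Borel potentials of $\pi$.
\end{proof}

\subsection{Optimal plan: the sufficient condition}
The next lemma is needed only for nonmeasurable potentials.

\begin{lemma}[Measurable majorant]\label{envelope}
Every function $\varphi:A\to[-\infty,\infty]$ has a Borel majorant
$\varphi^*:A\to[-\infty,\infty]$ with the following property. If
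$\varphi\le h$ on a Borel set $S\subset\AB$, where
$h:S\to[-\infty,\infty]$ is Borel, then $\varphi^*\le h$
$\gamma$-a.e.\ on $S$, for every plan $\gamma$. The same holds for
functions on $B$.
\end{lemma}

\begin{proof}
Let $\varphi^*$ minimize $\int\tanh f\,d\mu$ among the Borel majorants
$f$ of $\varphi$; the pointwise infimum of a minimizing sequence does
so. Suppose that the property fails. By inner regularity, there are a
rational $r$ and a compact set $K\subset S$ with $\gamma(K)>0$ on which
$h<r<\varphi^*$. The projection of $K$ on $A$ is compact, has positive
$\mu$-measure, and $\varphi<r<\varphi^*$ on it. Lowering $\varphi^*$ to
$r$ on this set contradicts minimality.
\end{proof}

As (ii)$\Rightarrow$(iii) is trivial, the following argument completes
the proof of Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{main}-b and of
\emph{(iii)}$\Rightarrow$\emph{(i)}]
Let $\varphi$, $\psi$ and $\Gamma$ satisfy \eqref{pot}.

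\step{Passing to Borel functions}
Put $f=\varphi^*\ge\varphi$ and $g=-(-\psi)^*\le\psi$. We have
$\varphi\le c-g$ on $\{c<\infty\}$ and $-\psi\le f-c$ on $\Gamma$. Lemma
\ref{envelope} turns the first inequality into
\begin{equation}\label{ineq}
f\le c-g\quad\gamma\text{-a.e.\ on }\{c<\infty\},
\text{ for every plan }\gamma,
\end{equation}
and the second into $-g\le f-c$ $\pi$-a.e. Taking $\gamma=\pi$ in
\eqref{ineq}, we get
\begin{equation}\label{eq}
f=c-g\quad\pi\text{-a.e.}
\end{equation}

\step{Finiteness}
We claim that $f<\infty$ $\mu$-a.e. Under the hypothesis of (b), this
follows from Lemma \ref{envelope}. Under (H), take $(a_o,b_o)\in\Gamma$
satisfying \eqref{anchor}. The same lemma, applied to
$\varphi\le c(\cdot,b_o)-\psi(b_o)$, gives $\mu(f<\infty)>0$. The claim
now follows from Lemma \ref{lemH}-b, by \eqref{eq} and by \eqref{ineq}
with $\gamma=\mu\otimes\nu$. Since also $g\le\psi<\infty$, \eqref{eq}
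shows that $f$ and $g$ are a.e.\ finite.

\step{Truncation}
Let $\gamma$ be any plan and let $T_k(s)=\max(-k,\min(s,k))$. This
function is odd, nondecreasing and $1$-Lipschitz. Hence
$T_k(s)+T_k(t)=T_k(s)-T_k(-t)$ lies between $0$ and $s+t$ for all real
$s,t$. By \eqref{ineq} and \eqref{eq}, the functions
$u_k=T_k(f)\oplus T_k(g)$ therefore satisfy $u_k\le c$ $\gamma$-a.e.\
and $0\le u_k\to c$ $\pi$-a.e. Fatou's lemma and the equality of the
marginals give
\[
\int c\,d\pi\le\liminf_k\int u_k\,d\pi
=\liminf_k\int u_k\,d\gamma\le\int c\,d\gamma.\qedhere
\]
\end{proof}

\subsection{Further properties of the potentials}

\begin{proof}[Proof of Theorem \ref{more}]
Let $\varphi,\psi$ be Borel potentials, with $\Gamma$ as in \eqref{pot}.
They are a.e.\ finite.

\step{Proof of \emph{(a)}}
By \eqref{moment}, there is a point $b$ with $\psi(b)$ finite and
$c(\cdot,b)\in L_1(\mu)$. As $\varphi\le c(\cdot,b)-\psi(b)$, the
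positive part of $\varphi$ is integrable. Similarly, so is that of
$\psi$. Then $\int\varphi\,d\mu+\int\psi\,d\nu=\int c\,d\pi\ge0$, and
both integrals are finite.

\step{Proof of \emph{(b)}}
For $(a_o,b_o)\in\Gamma$ we have $\varphi\le\sup c-\psi(b_o)$ and
$\psi\le\sup c-\varphi(a_o)$. So $\varphi,\psi\le k$ for some $k\ge0$,
and consequently $\varphi,\psi\ge-k$ on $\Gamma$. Replace the two
functions by $\max(\varphi,-k)$ and $\max(\psi,-k)$. Nothing changes on
$\Gamma$. Wherever one of them changes, the new sum is at most $0\le c$.

\step{Proof of \emph{(c)}}
Let $\bar\varphi$ and $\bar\psi$ be the upper semicontinuous
regularizations of $\varphi$ and $\psi$. They are Borel, and they are
bounded if $\varphi$ and $\psi$ are. Since $c$ is continuous,
$\bar\varphi(a)+\bar\psi(b)\le c(a,b)$ whenever both terms on the left
are finite.

Let $(a,b)\in\supp\pi\cap\{c<\infty\}$. The cost is bounded on a
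neighbourhood $U\times V$ of $(a,b)$, and this neighbourhood meets
$\Gamma$. As in (b), $\varphi$ is bounded above on $U$ and $\psi$ on
$V$, so that $\bar\varphi(a),\bar\psi(b)<\infty$. Approaching $(a,b)$ by
points of $\Gamma$, we get $\bar\varphi(a)+\bar\psi(b)\ge c(a,b)$. The
required potentials are therefore $\bar\varphi$ and $\bar\psi$, with the
value $+\infty$ changed into $-\infty$.
\end{proof}

\end{document}
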